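\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eR}{\overline{\mathbb{R}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\epsilon}
\newcommand{\ball}{\mathcal{B}^\infty_\epsilon}
\newcommand{\prm}{R_\phi^\epsilon}
\newcommand{\dl}{\bar R_\phi}

\title{A Short Proof of the Existence and Minimax Theorems\\
for Adversarial Surrogate Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax, complementary slackness, and existence
theorems of \citet{FNW} for adversarial surrogate risks in binary
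classification. The proof covers arbitrary finite Borel measures and losses
that may be non-convex, discontinuous, and unbounded. It produces one attack
and one conditional probability function that are optimal for all such losses
at once. Duality is proved only for the square loss on continuous functions,
where it comes down to separating two convex sets in a finite-dimensional
space. A pointwise upper limit then solves the problem for every other loss.
\end{abstract}

\section{Introduction}

An accurate classifier can often be fooled by a small change to its input
\citep{Szegedy}. A standard defense is to train against the worst such change
\citep{Madry}. At the level of the population, this procedure minimizes an
\emph{adversarial surrogate risk}: the expected supremum of a surrogate loss
over a ball around the data point. The supremum ties together the values of
the classifier at nearby points, so the pointwise minimization that solves the
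classical problem is no longer available.

The basic theory of this risk is due to \citet{FNW}. They showed that its
infimum equals the largest standard surrogate Bayes risk that an adversary can
create by moving each class within an $\infty$-Wasserstein ball. They also
proved that both problems have solutions, characterized these solutions by
complementary slackness, and found a single function $\hat\eta$ that yields a
minimizer for every loss. These theorems underlie the study of adversarial
consistency \citep{FNWconsistency}. Their proof is long, in large part because
it first establishes duality for every loss, through a convex relaxation, and
only afterwards constructs $\hat\eta$.

This paper reverses that order. We construct $\hat\eta$ from an auxiliary game
in which the learner picks a continuous $[0,1]$-valued function and pays the
square loss. Every integrand in this game is bounded and continuous, so its
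minimax theorem is elementary, even for measures with unbounded support.
Moreover, the excess square loss is a squared $L^2$ distance, which forces a
fast minimizing sequence to converge almost everywhere. Its upper limit is
$\hat\eta$. Strong duality for a general loss then takes one computation.

\section{Related Works}\label{sec:related}

For the zero-one loss, \citet{PydiJog} proved minimax theorems using optimal
transport and Choquet capacities. Existence of optimal classifiers was also
shown by \citet{AFM} and \citet{BGM}, and for several classes by \citet{GJK}.
For surrogate losses, \citet{LiTelgarsky} build a minimizer out of optimal
zero-one classifiers and show that continuous predictors approach the optimal
risk; they work with convex, continuously differentiable losses on a compact
domain. \citet{GG} derive dual problems for convex multiclass losses, including
the quadratic loss. For perturbations in a closed ball, their description of an
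optimal classifier assumes its measurability. The only earlier proof we know of
the theorems below in their full generality is that of \citet{FNW}.

Several ideas in our argument are borrowed. The plan of extracting $\hat\eta$
from one convenient loss and passing to all others by monotonicity is due to
\citet{FNW}, who use the exponential loss. So is the idea of combining
approximate complementary slackness with upper and lower limits of a minimizing
sequence. Our Lemmas~\ref{lem:alpha} and~\ref{lem:eta} correspond to their
Lemmas~25 and~24, and Section~\ref{sec:general} follows their Lemmas~15 and~26.
All of these steps are proved here in full. \citet{Bose} and \citet{Meunier}
apply the minimax theorem of \citet{Fan} to a weakly compact set of attacks.
Our Lemma~\ref{lem:minimax} is another instance of that theorem, and we include
the classical separation proof. The square loss for probabilities goes back to
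\citet{Brier}.

That one pair of distributions can be least favorable for many decision
problems at once was shown in robust testing by \citet{HuberStrassen}.
\citet{Chan} proves a related result for measures on a closed bipartite
relation, using measurable max-flow/min-cut duality: the optimizers of one
strictly convex criterion are optimal for all convex divergences. We use
neither result.

\section{Background and Notation}\label{sec:background}

\subsection{Adversarial Surrogate Risks}

Fix a norm $\|\cdot\|$ on $\R^d$ and a radius $\e\ge0$. The classes $-1$ and
$+1$ are described by finite positive Borel measures $\PP_0$ and $\PP_1$ on
$\R^d$. A classifier is a Borel function
$f\colon\R^d\to\eR=[-\infty,+\infty]$. Throughout, a \emph{loss} is a function
that satisfies the following assumption.

\begin{assumption}\label{as:phi}
The function $\phi\colon\R\to[0,\infty)$ is non-increasing and lower
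semi-continuous.
\end{assumption}

\citet{FNW} require in addition that $\phi$ tend to zero at $+\infty$, which we
will not need. We extend $\phi$ to $\eR$ by its limits and set
$0\cdot\infty=0$. The adversarial surrogate risk of $f$ is
\[
\prm(f)=\int S_\e(\phi(f))\,d\PP_1+\int S_\e(\phi(-f))\,d\PP_0,
\qquad\text{where}\quad
S_\e(u)(x)=\sup_{\|z-x\|\le\e}u(z).
\]
For $\eta\in[0,1]$ and $\alpha\in\eR$, the conditional risk and its optimal
value are
\[
C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),
\qquad
C_\phi^*(\eta)=\inf_{\alpha}C_\phi(\eta,\alpha).
\]
Appendix~\ref{app:alpha} verifies the following fact.

\begin{lemma}\label{lem:alpha}
For each $\eta\in[0,1]$, the function $C_\phi(\eta,\cdot)$ has a smallest
minimizer $\alpha_\phi(\eta)\in\eR$. The map $\alpha_\phi$ is non-decreasing,
and hence Borel.
\end{lemma}

\subsection{Measurability}

Let $u\colon\R^d\to[0,\infty]$ be Borel. The set $\{S_\e(u)>a\}$ is the
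projection of the Borel set $\{(x,z):\|z-x\|\le\e,\ u(z)>a\}$. By a classical
theorem of Lusin, such a projection is measurable for the completion of every
finite Borel measure $\QQ$ \citep[Theorem~21.10]{Kechris}. Integrals of
$S_\e(u)$, including those that define $\prm$, refer to this completion. In
particular, $S_\e(u)$ agrees with a Borel function outside a Borel $\QQ$-null
set. Therefore
\begin{equation}\label{eq:marginal}
\int S_\e(u)\,d\QQ=\int S_\e(u)(x)\,d\gamma(x,y)
\end{equation}
for every measure $\gamma$ on $\R^d\times\R^d$ with first marginal $\QQ$.

\subsection{The $W_\infty$ Metric}

For $r\ge0$, let $\Delta_r=\{(x,y):\|x-y\|\le r\}$. Write $\Gamma_r(\QQ)$ for
the set of positive Borel measures on $\R^d\times\R^d$ that have first marginal
$\QQ$ and vanish outside $\Delta_r$. An element of $\Gamma_\e(\QQ)$ is a
randomized attack that moves $x$ to $y$. The distance $W_\infty(\QQ,\QQ')$ is
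the infimum of those $r$ for which some element of $\Gamma_r(\QQ)$ has second
marginal $\QQ'$, and we set
\[
\ball(\QQ)=\{\QQ':W_\infty(\QQ,\QQ')\le\e\}.
\]
Measures carry the weak topology generated by the bounded continuous functions.
The next lemma collects three standard facts, which are proved in
Appendix~\ref{app:attacks}.

\begin{lemma}\label{lem:attacks}
Let $\QQ$ be a finite positive Borel measure on $\R^d$.
\begin{enumerate}[(a)]
\item The set $\Gamma_\e(\QQ)$ is non-empty, convex, and compact.
\item The second marginals of elements of $\Gamma_\e(\QQ)$ are exactly the
elements of $\ball(\QQ)$.
\item Every continuous $u\colon\R^d\to[0,1]$ satisfies
$\int S_\e(u)\,d\QQ=\sup_{\gamma\in\Gamma_\e(\QQ)}\int u(y)\,d\gamma(x,y)$.
\end{enumerate}
\end{lemma}

\section{Main Results and Outline of the Paper}

\subsection{Summary of Main Results}

Call a pair $(\PP_0',\PP_1')$ \emph{feasible} if it belongs to
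$\ball(\PP_0)\times\ball(\PP_1)$. For such a pair, set $\PP'=\PP_0'+\PP_1'$ and
let $\eta'\colon\R^d\to[0,1]$ be a Borel version of $d\PP_1'/d\PP'$. The dual
objective is
\[
\dl(\PP_0',\PP_1')=\int C_\phi^*(\eta')\,d\PP'.
\]
Since $S_\e(u)(x)\ge u(y)$ on $\Delta_\e$, Lemma~\ref{lem:attacks}(b) and
\eqref{eq:marginal} give $\int S_\e(u)\,d\PP_i\ge\int u\,d\PP_i'$ for all Borel
$u\ge0$. Thus every classifier and every feasible pair satisfy \emph{weak
duality}:
\begin{equation}\label{eq:weak}
\prm(f)\ \ge\ \int\phi(f)\,d\PP_1'+\int\phi(-f)\,d\PP_0'
\ =\ \int C_\phi(\eta',f)\,d\PP'\ \ge\ \dl(\PP_0',\PP_1').
\end{equation}

The three statements below comprise Theorems~6--9 of \citet{FNW}. The first
says that \eqref{eq:weak} leaves no gap.

\begin{theorem}[Strong Duality]\label{th:duality}
For every loss $\phi$,
\[
\inf_{f\text{ Borel}}\prm(f)
=\sup_{\substack{\PP_0'\in\ball(\PP_0)\\ \PP_1'\in\ball(\PP_1)}}
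\dl(\PP_0',\PP_1').
\]
\end{theorem}

The second describes all optimizers of the two problems.

\begin{theorem}[Complementary Slackness]\label{th:slackness}
Let $f$ be a classifier and $(\PP_0',\PP_1')$ a feasible pair. Then $f$
minimizes $\prm$ and $(\PP_0',\PP_1')$ maximizes $\dl$ over the feasible pairs
if and only if both of the following hold:
\begin{enumerate}[1)]
\item $\int\phi(f)\,d\PP_1'=\int S_\e(\phi(f))\,d\PP_1$ and
$\int\phi(-f)\,d\PP_0'=\int S_\e(\phi(-f))\,d\PP_0$;
\item $C_\phi(\eta',f)=C_\phi^*(\eta')$ holds $\PP'$-a.e.
\end{enumerate}
\end{theorem}

The third provides optimizers for all losses at the same time.

\begin{theorem}[Existence]\label{th:existence}
There are a feasible pair $(\PP_0^*,\PP_1^*)$ and a Borel version
$\hat\eta\colon\R^d\to[0,1]$ of $d\PP_1^*/d(\PP_0^*+\PP_1^*)$ with the
following property. For every loss $\phi$, the Borel function
$f^*=\alpha_\phi\circ\hat\eta$ minimizes $\prm$, and $(\PP_0^*,\PP_1^*)$
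maximizes $\dl$ over the feasible pairs.
\end{theorem}

\subsection{Outline of Main Argument}

All three theorems follow from one example of equality in \eqref{eq:weak}. The
second inequality there is tight if $f=\alpha_\phi\circ\hat\eta$ for a version
$\hat\eta$ of $\eta'$. Because $\phi$ and $\alpha_\phi$ are monotone, the first
is tight as well if the attack moves each point of class $+1$ to a minimizer of
$\hat\eta$ over its $\e$-ball, and each point of class $-1$ to a maximizer.
These requirements do not mention $\phi$, so we may use any convenient game to
meet them.

Choosing the square loss on continuous functions removes most of the original
argument. On the duality side, we need no convex relaxation, no
Fenchel--Rockafellar or Riesz representation theorem, and no passage from
compact to general supports. The tools that served to compute the conjugate
functionals also disappear: Strassen's theorem, a measurable selection theorem,
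and a constrained Lipschitz approximation. On the existence side, our
minimizing sequence approximates $\hat\eta$ itself. Hence $\hat\eta$ need not
be recovered from a pair of potentials by means of a $c$-transform and
superdifferentials.

\subsection{Paper Outline}

Section~\ref{sec:square} finds the optimal attack, and Section~\ref{sec:eta}
constructs $\hat\eta$. Section~\ref{sec:general} deduces
Theorems~\ref{th:duality}--\ref{th:existence}. The appendices prove the two
lemmas of Section~\ref{sec:background}.

\section{A Duality Result for the Square Loss}\label{sec:square}

Let $\ell_0(t)=t^2$ and $\ell_1(t)=(1-t)^2$. Let $\cG$ be the set of continuous
functions $\R^d\to[0,1]$, and let
$\Gamma=\Gamma_\e(\PP_0)\times\Gamma_\e(\PP_1)$. For $g\in\cG$ and
$\gamma=(\gamma_0,\gamma_1)\in\Gamma$, define
\[
L(g,\gamma)=\sum_{i=0}^1\int\ell_i(g(y))\,d\gamma_i(x,y),
\qquad
F(g)=\sum_{i=0}^1\int S_\e(\ell_i\circ g)\,d\PP_i,
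\qquad
m=\inf_{g\in\cG}F(g).
\]
The payoff $L$ is convex in $g$, and it is affine and continuous in $\gamma$.
By Lemma~\ref{lem:attacks}, the set $\Gamma$ is compact and convex, and
$F(g)=\max_{\gamma\in\Gamma}L(g,\gamma)$.

\begin{lemma}\label{lem:minimax}
There is a $\gamma^*\in\Gamma$ such that $L(g,\gamma^*)\ge m$ for all
$g\in\cG$.
\end{lemma}

\begin{proof}
Otherwise the open sets $\{\gamma:L(g,\gamma)<m\}$, $g\in\cG$, cover $\Gamma$.
Take a finite subcover, given by $g_1,\dots,g_k$. The compact convex set
\[
\{(L(g_1,\gamma),\dots,L(g_k,\gamma)):\gamma\in\Gamma\}\subset\R^k
\]
is then disjoint from the closed convex set $[m,\infty)^k$. Strict separation
gives a non-zero $\lambda\in\R^k$ with
\[
\max_{\gamma\in\Gamma}\sum_j\lambda_jL(g_j,\gamma)
<\inf_{b\in[m,\infty)^k}\sum_j\lambda_jb_j.
\]
The right-hand side is not $-\infty$, so every $\lambda_j\ge0$. Rescale so that
$\sum_j\lambda_j=1$; the right-hand side is then $m$. By convexity, the
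function $g=\sum_j\lambda_jg_j\in\cG$ satisfies
$F(g)=\max_\gamma L(g,\gamma)<m$, contradicting the definition of $m$.
\end{proof}

\section{Existence of $\hat\eta$}\label{sec:eta}

Fix $\gamma^*=(\gamma_0^*,\gamma_1^*)$ as in Lemma~\ref{lem:minimax}, and let
$\PP_i^*$ be the second marginal of $\gamma_i^*$. The pair $(\PP_0^*,\PP_1^*)$
is feasible. Set $\PP^*=\PP_0^*+\PP_1^*$ and $\eta^*=d\PP_1^*/d\PP^*$. This
derivative is determined only $\PP^*$-a.e., whereas a supremum over a ball
depends on every value of a function. The next lemma selects the right version.

\begin{lemma}\label{lem:eta}
There is a Borel function $\hat\eta\colon\R^d\to[0,1]$, equal to $\eta^*$
$\PP^*$-a.e., such that
\begin{equation}\label{eq:extremal}
\begin{aligned}
\hat\eta(y)&=\max_{\|z-x\|\le\e}\hat\eta(z)
&&\text{for $\gamma_0^*$-a.e. }(x,y),\\
\hat\eta(y)&=\min_{\|z-x\|\le\e}\hat\eta(z)
&&\text{for $\gamma_1^*$-a.e. }(x,y).
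\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The identity $\eta\ell_1(t)+(1-\eta)\ell_0(t)=(t-\eta)^2+\eta(1-\eta)$ gives
\[
L(g,\gamma^*)=\int(g-\eta^*)^2\,d\PP^*+\int\eta^*(1-\eta^*)\,d\PP^*.
\]
Bounded continuous functions are dense in $L^2(\PP^*)$
\citep[Proposition~7.9]{Folland}, and truncating a function to $[0,1]$ does not
increase its distance to $\eta^*$. So the first integral has infimum zero over
$\cG$, and Lemma~\ref{lem:minimax} shows that the second integral is at least
$m$. Consequently,
\begin{equation}\label{eq:growth}
L(g,\gamma^*)\ge m+\int(g-\eta^*)^2\,d\PP^*\qquad\text{for all }g\in\cG.
\end{equation}

Choose $g_n\in\cG$ with $F(g_n)\le m+2^{-n}$, and define
\[
\hat\eta=\limsup_{n\to\infty}g_n,
\qquad
D_i^n(x,y)=S_\e(\ell_i\circ g_n)(x)-\ell_i(g_n(y)).
\]
Then $\hat\eta$ is Borel, $D_i^n\ge0$ on $\Delta_\e$, and
$\sum_i\int D_i^n\,d\gamma_i^*=F(g_n)-L(g_n,\gamma^*)$. Thus \eqref{eq:growth}
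yields
\[
\int(g_n-\eta^*)^2\,d\PP^*+\int D_0^n\,d\gamma_0^*+\int D_1^n\,d\gamma_1^*
\le 2^{-n}.
\]
Non-negative functions with summable integrals tend to zero almost everywhere.
Hence $g_n\to\eta^*$ $\PP^*$-a.e., which shows that $\hat\eta=\eta^*$
$\PP^*$-a.e. Furthermore, because $\PP_i^*\le\PP^*$, for $\gamma_i^*$-a.e.\
$(x,y)$ we have
\[
\|x-y\|\le\e,\qquad g_n(y)\to\hat\eta(y),\qquad D_i^n(x,y)\to0.
\]

Fix such a pair $(x,y)$ and \emph{any} point $z$ with $\|z-x\|\le\e$. By the
definition of $D_i^n$,
\[
\ell_i(g_n(z))\le\ell_i(g_n(y))+D_i^n(x,y).
\]
Passing to the limit along a subsequence on which $g_n(z)\to\hat\eta(z)$, we
obtain $\ell_i(\hat\eta(z))\le\ell_i(\hat\eta(y))$. On $[0,1]$, the function
$\ell_0$ is strictly increasing and $\ell_1$ is strictly decreasing, so
\eqref{eq:extremal} follows.
\end{proof}

\section{From the Square Loss to $\prm$}\label{sec:general}

The loss $\phi$ played no part in the construction of $\gamma^*$ and
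$\hat\eta$. It enters now, through Lemma~\ref{lem:alpha}.

\begin{proof}[Proof of Theorems~\ref{th:duality} and~\ref{th:existence}]
Let $\phi$ be a loss and let $f^*=\alpha_\phi\circ\hat\eta$. By
Lemma~\ref{lem:alpha}, $f^*$ is Borel, $\phi(f^*)$ is a non-increasing function
of $\hat\eta$, and $\phi(-f^*)$ is a non-decreasing function of $\hat\eta$.
Therefore \eqref{eq:extremal} implies
\[
S_\e(\phi(f^*))(x)=\phi(f^*(y))\quad\gamma_1^*\text{-a.e.},
\qquad
S_\e(\phi(-f^*))(x)=\phi(-f^*(y))\quad\gamma_0^*\text{-a.e.}
\]
Integrate these identities using \eqref{eq:marginal}. Since $\hat\eta$ is a
version of $d\PP_1^*/d\PP^*$,
\[
\prm(f^*)=\int\phi(f^*)\,d\PP_1^*+\int\phi(-f^*)\,d\PP_0^*
=\int C_\phi\big(\hat\eta,\alpha_\phi(\hat\eta)\big)\,d\PP^*
=\dl(\PP_0^*,\PP_1^*).
\]
By weak duality \eqref{eq:weak}, $f^*$ is a minimizer, $(\PP_0^*,\PP_1^*)$ is a
maximizer, and the two optimal values agree.
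\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slackness}]
By Theorem~\ref{th:duality}, $f$ and $(\PP_0',\PP_1')$ are both optimal exactly
when equality holds throughout \eqref{eq:weak}. Conditions 1) and 2) clearly
give this equality. Conversely, suppose that it holds. Every term of
\eqref{eq:weak} is then finite, because $C_\phi^*\le\phi(0)$. The first
inequality of \eqref{eq:weak} is the sum of one inequality for each class, so
both of these are tight, which is 1). The second integrates the pointwise bound
$C_\phi(\eta',f)\ge C_\phi^*(\eta')$, so this bound is tight $\PP'$-a.e., which
is 2).
\end{proof}

Theorem~\ref{th:duality} remains true if the infimum is restricted to
real-valued $f$. Indeed, truncating $f^*$ to $[-n,n]$ increases
$\phi(\pm f^*)$ by at most $\phi(n)-\phi(+\infty)$ at each point, and this
quantity tends to zero.

The same $\hat\eta$ also solves the problem for the zero-one loss. The
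indicators of $\{\hat\eta\le1/2\}$ and $\{\hat\eta>1/2\}$ are respectively
non-increasing and non-decreasing in $\hat\eta$. The computation above
therefore shows that the classifier $\hat\eta-1/2$ has adversarial
classification risk $\int\min(\eta^*,1-\eta^*)\,d\PP^*$, which is optimal by
the analogue of \eqref{eq:weak}. This recovers the minimax identity of
\citet{PydiJog}, in the form for general Borel measures given by
\citet{FNWconsistency}.

\section{Conclusion}

The duality and existence theory of adversarial surrogate risks follows from a
single game with a bounded continuous payoff. An optimal attack for the square
loss is optimal for every loss, and the upper limit of any sufficiently fast
minimizing sequence of continuous functions can serve as $\hat\eta$. The
passage to general losses uses the ordering of $[0,1]$, so this step is
specific to two classes.

\appendix

\section{Minimizers of the Conditional Risk: Proof of
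Lemma~\ref{lem:alpha}}\label{app:alpha}

The function $C_\phi(\eta,\cdot)$ is lower semi-continuous on the compact space
$\eR$. Its minimizers therefore form a non-empty compact set, which has a
smallest element.

Suppose that $s<t$ but $b=\alpha_\phi(t)<a=\alpha_\phi(s)$. Both $C_\phi(s,a)$
and $C_\phi(t,b)$ are at most $\phi(0)$, while $1-s>0$ and $t>0$. Hence
$\phi(-b)\le\phi(-a)<\infty$ and $\phi(a)\le\phi(b)<\infty$. It follows that
\[
C_\phi(\eta,b)-C_\phi(\eta,a)
=\eta\big[\phi(b)-\phi(a)\big]-(1-\eta)\big[\phi(-a)-\phi(-b)\big]
\]
is finite and non-decreasing in $\eta$. This difference is positive at
$\eta=s$, where $a$ is the smallest minimizer. It is non-positive at $\eta=t$,
where $b$ is a minimizer. This is a contradiction.\qed

\section{The Set of Attacks: Proof of
Lemma~\ref{lem:attacks}}\label{app:attacks}

We use two textbook facts about finite positive measures on Euclidean space
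\citep[Sections~8.2 and~8.6]{Bogachev}. The mass of an open set is a lower
semi-continuous function of the measure (the portmanteau theorem), and a
uniformly tight family of bounded total mass is relatively compact (Prokhorov's
theorem).

\medskip\noindent
(a) Let $r\ge0$. The set $\Gamma_r(\QQ)$ is convex and contains the image of
$\QQ$ under $x\mapsto(x,x)$. It is closed, because taking a marginal is
continuous and the complement of $\Delta_r$ is open. For compact
$K\subset\R^d$, the set $\Delta_r\cap(K\times\R^d)$ is compact, and every
$\gamma\in\Gamma_r(\QQ)$ gives its complement mass $\QQ(\R^d\setminus K)$. Thus
$\Gamma_r(\QQ)$ is uniformly tight, and hence compact.

\medskip\noindent
(b) The second marginal of an element of $\Gamma_\e(\QQ)$ lies in $\ball(\QQ)$
by definition. Conversely, let $\QQ'\in\ball(\QQ)$. For each $n\ge1$, the
elements of $\Gamma_{\e+1/n}(\QQ)$ with second marginal $\QQ'$ form a non-empty
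compact set. These sets decrease with $n$, so they have a common element. That
element vanishes outside $\bigcap_n\Delta_{\e+1/n}=\Delta_\e$.

\medskip\noindent
(c) The inequality $\ge$ holds because $S_\e(u)(x)\ge u(y)$ on $\Delta_\e$. For
the reverse, let $h_1,h_2,\dots$ be a dense sequence in $\{h:\|h\|\le\e\}$. Set
$T_n(x)=x+h_j$, where $j$ is the first index that maximizes $u(x+h_j)$ among
$1,\dots,n$. The map $T_n$ is Borel, and the image $\gamma^n$ of $\QQ$ under
$x\mapsto(x,T_n(x))$ belongs to $\Gamma_\e(\QQ)$. As $u$ is continuous,
$u\circ T_n$ increases pointwise to $S_\e(u)$. By monotone convergence,
$\int u(y)\,d\gamma^n(x,y)=\int u\circ T_n\,d\QQ\to\int S_\e(u)\,d\QQ$.\qed

\end{document}
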